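# A Cubic Speed Limit for Blind, Achiral, Finite-State Cargo in Uniformly Random Dendritic Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the persistent random-walk model of Basnarkov (2026), an anterograde bias makes the conditional mean travel time of mRNA to a synapse linear in distance. We determine how far speed can be combined with reliable delivery when the run-and-pause cargo is replaced by a general finite-state one and the dendritic topology is a uniformly random binary tree. The cargo is assumed to be *achiral*, meaning that the mirror image of every permitted move is also permitted, with all such moves having probability bounded below. It is also assumed to be *blind*, meaning that its kinetics are fixed independently of the topology. On most trees, and for every capture mechanism, the probability $\pi$ and conditional mean time $\gamma$ of delivery to branch order at least $L$ then satisfy $\gamma\ge cL^3/\log^2(C/\pi)$. Hence linear travel times force exponentially small delivery probabilities, and delivering a fixed fraction of the cargo takes cubic time. For orders up to a constant fraction of the typical tree height, the whole trade-off is attained, up to constants, by symmetric persistence with reflecting tips and uniform capture en route. Examples show that perfect handedness, unbounded memory, and knowledge of the topology each defeat the bound.

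## 1 Introduction

Synapses far from the soma depend on mRNA that molecular motors carry through a branched arbor. The cargo alternates between runs and pauses and often reverses direction (Song et al. 2018). Competing motors can give it many more internal states than these observations reveal (Müller et al. 2008). It is therefore natural to ask how much a cell could gain from a more elaborate cargo.

Theoretical work has examined intermittent search on dendritic trees (Newby and Bressloff 2009) and has found a conflict between speed and precision in a specific trafficking model (Williams et al. 2016). Basnarkov (2026) coarse-grained a Persistent Telegraph Process with Pauses (PTPP) into a semi-Markov walk on the tree. For long segments and dominant anterograde persistence, the conditional mean first-passage time (CMFPT) in that model is linear in distance. For dominant retrograde persistence it is nearly independent of distance, but remote targets are rarely reached. That work asks how remote synapses can be supplied efficiently. It suggests regulated persistence, remobilization, nonuniform branch choice, and partial capture as extensions.

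The closest rigorous results concern particular reversible walks on critical random trees. Simple random walk needs time of order $L^3$ to travel a distance $L$ (Kesten 1986), and its averaged heat kernel has the off-diagonal factor $\exp(-c\sqrt{L^3/t})$ (Barlow and Kumagai 2006). A fixed outward bias makes the time exponential (Croydon et al. 2013). Scaling limits of weakly biased walks are studied by Andriopoulos (2018). These analyses use electrical networks, which are unavailable for a general driven cargo. The difference could matter: on an unbranched path, a single internal variable turns quadratic travel times into linear ones (Diaconis et al. 2000; see also Chen et al. 1999).

Here we show that no such acceleration exists on a uniformly random binary tree. Consider a cargo with at most $m$ states. Suppose that its permitted moves are mirror symmetric, have probabilities at least $p$, and are specified independently of the topology. Then, on all but a fraction $\varepsilon$ of the trees of any given size, delivery to branch order at least $L$ obeys

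$$
\gamma\;\ge\;\frac{c(m,p)\,L^3}{\log^2\!\big(2/(\varepsilon\pi)\big)} \tag{1}
$$

for every capture mechanism. Neither reversibility nor irreducibility is assumed. The probabilities may vary with position and may favor one daughter branch. The symmetric PTPP attains (1) up to constants, so within this class extra states improve only the constants. To our knowledge, no bound covering such a class was previously known.

The proof shows that a cargo which travels far along a path would linger for a long time if that path ended early, and that a random tree contains many such endings. It borrows three tools. These are the spine decomposition (Kesten 1986; Lyons et al. 1995), the description of subtrees by entry–exit relations from the theory of tree-walking automata (Bojańczyk and Colcombet 2006), and entrywise perturbation of Markov chains (O'Cinneide 1993).

Section 2 sets up the model and derives the bound. Section 3 gives the matching example and tests each assumption, and Section 4 discusses the consequences. Three longer calculations are given in the Supplementary Information.

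## 2 Theoretical Model

### 2.1 Finite-state model of motion in the dendritic tree

A *tree* $T$ is a finite set of words over $\{0,1\}$ that contains the empty word $o$, is closed under prefixes, and contains $x0$ exactly when it contains $x1$. Each word is a dendritic segment, and its length $|x|$ is its *order*. The distal end of a segment is a branching point or a tip, and the proximal end of $o$ is the soma. Write $T_x$ for the subtree rooted at $x$, $|T|$ for the number of segments, and $\operatorname{ht}(T)$ for the largest order.

Let $\mathbb P_n$ be the uniform law on trees with $n$ tips. This is the random segmental growth model of dendritic topology (Van Pelt and Verwer 1983). Typical orders are comparable to $\sqrt n$.

The internal states form a finite set $Q=Q^+\sqcup Q^-$. A *configuration* $(x,q)$ faces the distal end of $x$ if $q\in Q^+$ and the proximal end if $q\in Q^-$. Each step is made at the node being faced and leads to a configuration on a segment incident to that node.

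A *scheme* lists the permitted steps at a branching point and at a tip, and is the same throughout the tree. The *kinetics* consist of the following data:

- for every word $x$, probabilities for the permitted steps at its distal end, one set to be used if this end is a tip and another if it is a branching point;
- an arbitrary substochastic matrix $\Sigma$ for the steps at the soma;
- an initial configuration $(o,q_0)$.

We assume:

**(A1) Finite memory.** $|Q|\le m$.

**(A2) Achirality.** The scheme is invariant under exchanging the two daughters, and every permitted step has probability at least $p>0$.

**(A3) Blindness.** The kinetics are fixed before the tree is drawn.

Random kinetics independent of the tree are covered by conditioning on them. Write $P_T,E_T$ for the law of the motion on $T$. Let $\tau_L\le\infty$ be the first time the cargo occupies a segment of order $L$.

The semi-Markov model of Basnarkov (2026) has $m=2$: a configuration records the segment chosen and the end through which the cargo will leave it. It satisfies (A1)–(A3) when the persistence probabilities $\alpha,\beta$ lie in $(0,1)$ and the segment lengths lie in a compact subinterval of $(0,\infty)$, independently of the topology. Here we let tips reflect and treat absorption separately.

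A *capture rule* selects a time $\zeta\le\infty$ at which the cargo is removed. It may use the whole tree, the trajectory, and extra randomness. This includes absorbing tips, synapses along segments, and target-specific capture probabilities. For a set of targets on segments of order at least $L$, let $\pi$ be the probability of capture at one of them, and let $\gamma$ be the conditional mean of $\zeta$ given that event. Time is counted in steps. If all mean sojourn times are at least $t_0$, the physical CMFPT is at least $t_0\gamma$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$ and $p$ and may change from line to line. There are finitely many schemes for each $m$, so they may also depend on the scheme.

### 2.2 Marked trees and mortal cargo

Under the critical Galton–Watson law $\mathbb P$, each segment branches independently with probability $1/2$. Thus $\mathbb P(T)=2^{-|T|}$, and conditioning on $n$ tips gives $\mathbb P_n$. The number $Z_d$ of segments of order $d$ satisfies the standard relations

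$$
\mathbb EZ_d=1,\qquad \mathbb EZ_d^2=d+1,\qquad \mathbb P(\operatorname{ht}\ge d)\le 2/d. \tag{2}
$$

A *marked tree* $B$ has one distinguished terminal segment. Replacing that segment by a tree $S$ gives $B[S]$. For $x\in T$, let $T^x$ be obtained by deleting the proper descendants of $x$ and marking $x$.

The random marked tree $B_d$ consists of a path $\xi_0=o,\xi_1,\dots,\xi_d$ and $d$ side trees. Each $\xi_j$ is a uniformly chosen daughter of $\xi_{j-1}$, its sister roots an independent Galton–Watson tree, and $\xi_d$ is marked. We couple these trees so that $B_d=B_h^{\xi_d}$ for $d\le h$. Comparing the weights of individual marked trees gives, for $F\ge0$,

$$
\mathbb E\sum_{x\in T,\ |x|=d}F(T^x,T_x)=\mathbb E\,F(B_d,S), \tag{3}
$$

where $S$ is an independent Galton–Watson tree.

Fix $s\in(0,1]$. The *mortal* cargo dies before each step with probability $1-e^{-s}\in[s/2,s]$. Let $\phi(B)$ be the probability that it visits the marked segment. This probability is the same in every $B[S]$. Define

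$$
\Phi_d=\sup\mathbb E\,\phi(B_d),
$$

where the supremum is over all schemes and kinetics satisfying (A1)–(A3). Sections 2.3 and 2.4 concern the mortal cargo.

### 2.3 Relationships at gates

A *route* is a finite sequence of permitted steps, none made at the soma. The *entry–exit relation* of a tree $S$ is the set of pairs $(q,q')\in Q^+\times Q^-$ for which a route in $S$ leads from $(o,q)$ to $(o,q')$. A *trap* is a configuration from which no route leads to $\{o\}\times Q^-$.

For each relation $r$ that occurs, fix a tree $U_r$ having that relation. Let $k$ be the least integer with $2^k>m$. Form $V_r$ from the complete binary tree of height $k$ by replacing each of its $2^k$ terminal segments with $U_r$. The following lemma is the only place where mirror symmetry is used.

**Lemma 1.** *Let $\mathcal Z$ be either a single configuration on $o$ or the set of all traps of $V_r$. Suppose a route in $V_r$ leads from $(o,q)$ to $\mathcal Z$. Then for every segment $y$ of order $k$, some such route avoids $y$ and has at most $m|V_r|$ steps.*

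*Proof.* Consider the automorphisms of $V_r$ generated by exchanging the two subtrees below a segment of order less than $k$. By (A2) they map routes to routes. They fix the configurations on $o$, and hence preserve $\mathcal Z$. They act transitively on the segments of order $k$.

Take a shortest route from $(o,q)$ to $\mathcal Z$. It has at most $m|V_r|$ steps. Suppose it visits $(x,a)$ and later $(x',a)$, where $|x|=|x'|=k$. Apply an automorphism sending $x'$ to $x$ to the final part of the route and omit the middle part. This gives a shorter route, which is impossible.

The route therefore visits at most $m<2^k$ segments of order $k$. An automorphism moves an unvisited one to $y$. ∎

We also need to control routes on the proximal side of a segment. For a marked tree $B$ with mark $\xi$, let $\rho(B)$ be the set of $(q,q')\in Q^-\times Q^+$ for which a route leads from $(\xi,q)$ to $(\xi,q')$ without a step at the marked tip. Fix $B^\circ$ that maximizes $|\rho(B)|$, and let $\ell$ be the order of its mark.

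For $\ell\le d\le h-k$, call $\xi_d$ a *gate* of $B_h$ if both of the following hold:

1. The marked subtree of $B_d$ rooted at $\xi_{d-\ell}$ is $B^\circ$.
2. If $r$ is the relation of the subtree of $B_h$ at $\xi_{d+k}$, then replacing that subtree by $U_r$ turns the subtree at $\xi_d$ into $V_r$.

The resulting tree $T'=B_{d+k}[U_r]=B_d[V_r]$ is the *pruned tree* of the gate.

We count gates only at the orders

$$
d_j=h-k-j(k+\ell),\qquad 0\le j<\Big\lfloor \frac{h}{2(k+\ell)}\Big\rfloor ,
$$

all of which are at least $h/2$. Reveal $B_h$ from its mark toward the soma. Given the marked subtree at $\xi_{d_j+k}$, being a gate prescribes $k+\ell$ further daughter choices and side trees of bounded size. This has conditional probability at least $c$. The number $J$ of counted gates therefore dominates a binomial variable, and Chebyshev's inequality gives

$$
\mathbb P(J<ch)\le C/h. \tag{4}
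$$

Now cut the trajectory at its soma steps. An *excursion of type* $i\in Q$ starts from $(o,i)$ and ends when the cargo faces the soma or dies. On $B_h$, let $N_i$ be the expected number of such excursions, and let $u_i(d)$ be the probability that a given one visits $\xi_d$. On the pruned tree of a gate, let $N_i'$ be the expected number of such excursions, and let $g_i$ be the expected time that a given one spends in the attached copy of $V_r$.

**Lemma 2.** *At every counted gate $\xi_d$ we have $N_i'\ge cN_i$. If $u_i(d+k)>0$, then also*

$$
\frac1{g_i}\le C\left(\frac1{u_i(d+k)}-\frac1{u_i(d)}\right). \tag{5}
$$

The proof is in Supplement A. Inequality (5) says that if a gate seldom turns the cargo back, then the cargo stays long when the path is cut off just beyond it.

### 2.4 Relationships for the arrival probabilities

**Proposition 1.** *For all $d\ge0$ and $s\in(0,1]$, we have $\Phi_d\le \exp(1-c\,d\,s^{1/3})$.*

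*Proof.* Fix $B_h$ and a type $i$ with $u_i(h)>0$. The function $1/u_i$ is nondecreasing, and the intervals $(d_j,d_j+k)$ are disjoint. Summing (5) over the counted gates gives $\sum 1/g_i\le C/u_i(h)$. By the Cauchy–Schwarz inequality,

$$
\sum_{\text{gates}}g_i\ge cJ^2u_i(h). \tag{6}
$$

This also holds trivially if $u_i(h)=0$.

Put $H=\max_r\operatorname{ht}(V_r)$. Let $W(B,S)$ be the expected time that the cargo on $B[S]$ spends on segments of $S$ whose order within $S$ is at most $H$. At a gate, $W(B_d,V_r)=\sum_iN_i'g_i$. Lemma 2 and (6) give

$$
\sum_{\text{gates}}W(B_d,V_r)\ge cJ^2\sum_iN_iu_i(h)\ge cJ^2\phi(B_h).
$$

A Galton–Watson tree $S$ equals each $V_r$ with probability at least $c$. Hence $W(B_d,V_r)\le C\,\mathbb E[W(B_d,S)\mid B_d]$ for every $r$. Taking expectations and using (3), we obtain

$$
\mathbb E\big[J^2\phi(B_h)\big]\le C\,\mathbb E\sum_{x\in T,\ h/2\le|x|\le h}W(T^x,T_x).
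$$

All terms in the last sum refer to the same cargo on the same tree $T$. Each instant of its life is counted at most $H+1$ times, and its expected lifetime is at most $2/s$. The sum is empty unless $\operatorname{ht}(T)\ge h/2$. By (2), the right side is at most $C/(sh)$. Together with (4), this yields

$$
\Phi_h\le\frac{C}{sh^3}+\frac Ch. \tag{7}
$$

Next we show that $\Phi_{d+h}\le\Phi_d\Phi_h$. Condition on $B_d$ and on the state in which the cargo first visits $\xi_d$. Afterwards, observe the cargo only while it is in the subtree at $\xi_d$. From $(\xi_d,q)$ with $q\in Q^-$, the next observed configuration lies on $\xi_d$. Its law is determined by $B_d$ and has total mass at most $e^{-s}$.

The rest of the tree thus acts as a soma with some substochastic matrix. The observed process is a mortal cargo satisfying (A1)–(A3) on an independent copy of $B_h$. This proves the claimed inequality.

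Finally, choose $h=\lceil Ks^{-1/3}\rceil$, with $K=K(m,p)$ so large that (7) is at most $1/e$. Then $\Phi_d\le e^{-\lfloor d/h\rfloor}$, which proves the proposition. ∎

### 2.5 Bounds for the CMFPT

Supplement B transfers Proposition 1 from a marked path to all of order $L$ in a tree of prescribed size. It gives, with some $c_1=c_1(m,p)\in(0,1]$,

$$
\mathbb E_nE_T\,e^{-s\tau_L}\le Ce^{-c_1Ls^{1/3}}\qquad(n,L\ge1,\ \ 0<s\le1). \tag{8}
$$

**Theorem 1.** *There is $c_0=c_0(m,p)>0$ such that every cargo satisfying (A1)–(A3) obeys, for all $n,L\ge1$,*

$$
\mathbb E_nE_T\exp\!\Big(c_0\sqrt{L^3/\tau_L}\Big)\le2. \tag{9}
$$

*In particular, $\mathbb E_nP_T(\tau_L\le t)\le2\exp(-c_0\sqrt{L^3/t})$ for all $t>0$.*

*Proof.* We always have $\tau_L\ge L$. For $t\ge L$, take $s=(c_1L/2t)^{3/2}$ in (8). Markov's inequality gives

$$
\mathbb E_nP_T(\tau_L\le t)\le Ce^{st-c_1Ls^{1/3}}=C\exp\!\Big(-(c_1/2)^{3/2}\sqrt{L^3/t}\Big).
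$$

Thus $\sqrt{L^3/\tau_L}$ has an exponential moment bounded by a constant. By Jensen's inequality, reducing the exponent brings that constant down to $2$. ∎

**Corollary 1.** *Assume (A1)–(A3), and fix $n,L\ge1$ and $\varepsilon\in(0,1)$.*

*(a) With $\mathbb P_n$-probability at least $1-\varepsilon$, every capture rule and every set of targets of order at least $L$ with $\pi>0$ satisfy*

$$
\gamma\ge\frac{c_0^2L^3}{\log^2\big(2/(\varepsilon\pi)\big)}.
$$

*(b) Consider a family of such cargoes indexed by $\omega\in[0,1]^\kappa$, with a common scheme and initial configuration. Suppose that changing $\omega$ to $\omega'$ changes each step probability by a factor of at most $e^{\Lambda\|\omega-\omega'\|_\infty}$. Then (a) holds simultaneously for all $\omega$, with the number $2$ inside the logarithm replaced by $e^{c_0}+2e^\Lambda L^{3\kappa}$.*

*Proof.* Let $X=\exp(c_0\sqrt{L^3/\tau_L})$. By (9), $E_TX\le2/\varepsilon$ with probability at least $1-\varepsilon$. On the delivery event, $\zeta\ge\tau_L$. The function $t\mapsto\exp(c_0\sqrt{L^3/t})$ is decreasing and convex, so

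$$
\pi\exp\!\big(c_0\sqrt{L^3/\gamma}\big)\le E_TX .
$$

This proves (a).

For (b), take a grid of $L^{3\kappa}$ points with spacing $L^{-3}$. Moving $\omega$ to the nearest grid point changes the probability of a trajectory of at most $L^3$ steps by a factor of at most $e^\Lambda$. Also, $X\le e^{c_0}$ when $\tau_L>L^3$. Hence

$$
\sup_\omega E_T^\omega X\le e^{c_0}+e^\Lambda\sum_{\omega'\in\text{grid}}E_T^{\omega'}X .
$$

Apply (9) and Markov's inequality to the right side, and conclude as in (a). ∎

Part (b) covers the PTPP with $(\alpha,\beta)$ in a closed square inside $(0,1)^2$. Even persistence probabilities optimized for the individual neuron can lower the bound by at most a factor of order $\log^2L$.

Part (a) has two limiting forms. If the CMFPT is linear, say $\gamma\le KL$, then

$$
\pi\le(2/\varepsilon)\,e^{-c_0L/\sqrt K},
$$

even when all targets of order at least $L$ are pooled. If instead $\pi$ is bounded below, then $\gamma$ is at least of order $L^3$.

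## 3 Examples

### 3.1 Symmetric persistence attains the bound

Take the PTPP with $\alpha=\beta\in(0,1)$, equal segment lengths $l$, uniform branch choice, and reflecting tips and soma. Start it at the soma. With run speed $v$ and pausing rate $\lambda$, an attempt to cross a segment succeeds with probability

$$
\theta=\frac1{1+(1-\alpha)\lambda l/v}
$$

in either direction (Basnarkov 2026).

For $1\le a\le L$, put $s=(a/L)^3$. Let sites along the way capture the cargo with probability $1-e^{-s}$ before each step. Let the targets capture it as soon as it enters a segment of order $L$.

**Theorem 2.** *For every $\varepsilon>0$ there are $\delta,K>0$, depending only on $\varepsilon$ and $\theta$, with the following property. If $1\le a\le L\le\delta\sqrt n$, then with $\mathbb P_n$-probability at least $1-\varepsilon$ this cargo satisfies*

$$
\pi\ge e^{-Ka},\qquad \gamma\le KL^3/a^2 .
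$$

The proof is in Supplement C. The exponents agree with the heat-kernel estimates of Barlow and Kumagai (2006). As $a$ increases from $1$ to $L$, the example follows (1) from reliable delivery in cubic time to exponentially unlikely delivery in linear time.

### 3.2 Each assumption is needed

Let $Y$ be the number of segments of order less than $L$. We have $\mathbb E_nY\le CL^2$ (Supplement B). For $L\le\delta\sqrt n$ with $\delta=\delta(\varepsilon)$ small, it follows that $Y\le CL^2/\varepsilon<n$ with probability at least $1-\varepsilon$. Such trees have height at least $L$, and the following examples refer to them.

*Perfect handedness.* Take two states. Reverse the sign at the tips and the soma, and at branching points use

$$
(x,+)\to(x0,+),\qquad (x0,-)\to(x1,+),\qquad (x1,-)\to(x,-).
$$

Started from $(o,+)$, this cargo follows the contour of the tree, so $\tau_L\le2Y=O(L^2)$. It violates only the symmetry in (A2).

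Now give every other step at a branching point probability $L^{-3}$. The scheme becomes symmetric, but with probability $1-O(1/L)$ no error occurs before $\tau_L$. Hence $c_0$ must depend on $p$. If those steps instead have any fixed positive probability, Theorem 1 applies and the cubic law returns.

*Unbounded memory.* A depth-first search can choose the first daughter by a fair coin and store one bit per ancestor, recording whether the other daughter has been explored. Up to order $L$ it needs at most $2^{L+2}$ states. It satisfies (A2) with $p=1/2$ and satisfies (A3), yet $\tau_L\le2Y$. Hence $c_0$ must depend on $m$.

*Informed branching points.* After seeing the tree, choose a segment of order $L$. At each branching point, let the cargo cross the segment leading toward its distal end with probability $2/3$, and each other segment with probability $1/6$. Tips and soma reflect. Only (A3) fails. The distance to the target falls by at least $1/3$ per step on average, so $E_T\tau_L\le3(L+1)$.

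## 4 Conclusions

On uniformly random binary trees, every blind, achiral, finite-state cargo obeys the trade-off (1), and the symmetric run-and-pause cargo already attains it. Within this class, the linear regime of Basnarkov (2026) cannot be made reliable. Additional motor states, remobilization, spatial gradients of persistence, and target-specific capture all leave the exponents unchanged. Linear and reliable delivery becomes possible when the branching points carry information about what lies beyond them.

The result is asymptotic, and the proof gives a constant that decreases rapidly with $m$. The uniform ensemble is a null model, so the theorems make no numerical prediction for an individual reconstructed neuron. Branch choices based on diameters that correlate with subtree size fall outside (A3).

One question remains open. The example showing dependence on $p$ uses asymmetric probabilities. We do not know whether (9) holds with a constant depending only on $m$ when the probabilities themselves are mirror symmetric.

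# Supplementary Information

## A Derivation of the relationships at a gate

We prove Lemma 2. Write $T=B_h$, $f=\xi_d$ and $y=\xi_{d+k}$, and let $T'$ be the pruned tree. The mortal cargo follows any prescribed route of $j$ steps with probability at least $(p/e)^j$.

### A.1 Passages on the distal side

For $q\in Q^+$ and $q'\in Q^-$, let $M(q,q')$ be the probability that the cargo on $T$, started from $(f,q)$, first reaches $\{f\}\times Q^-$ at $(f,q')$. Let $M(q,\partial)$ be the probability that it dies first. Define $M'$ in the same way on $T'$. Call $q\in Q^+$ *unsafe* if a route in $V_r$ leads from $(o,q)$ to a trap, and *safe* otherwise. We establish three facts.

**(i)** *Either $M(q,q')=M'(q,q')=0$, or both are at least $c$. In the second case, trajectories avoiding $y$ already contribute at least $c$.*

Consider a route in $T_f$ whose endpoints lie outside $T_y$. Its steps at the branching points and tips of $T_y$ form stretches from $(y,a)$ to $(y,a')$ with $(a,a')\in r$. Each stretch can be replaced by a route in $U_r$, which converts the whole route into a route in $V_r$.

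Thus, if either entry is positive, $V_r$ has a route from $(o,q)$ to $(o,q')$. Lemma 1 gives one of bounded length that avoids $y$. This route is available in both $T$ and $T'$.

**(ii)** *If $q$ is unsafe, then $M(q,\partial)\ge c$. Moreover, the cargo on $T'$ started from $(f,q)$ spends expected time at least $c/s$ in $V_r$ before reaching $\{f\}\times Q^-$.*

By Lemma 1, a route of bounded length that avoids $y$ reaches a trap of $V_r$. The conversion in (i) shows that its endpoint is also a trap of $T_f$. A trapped cargo stays in the subtree until it dies, which takes expected time at least $1/s$.

**(iii)** *If $q$ is safe, then $M'(q,\partial)\le Cs$.*

From every accessible configuration of $V_r$, a route of at most $j=m|V_r|$ steps leads to $\{f\}\times Q^-$. Without death, the mean time to reach this set is therefore at most $jp^{-j}$. The probability of dying first is at most $sjp^{-j}$.

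Since $M(q,\partial)\ge s/2$ always, (ii) and (iii) imply

$$
M'(q,\partial)\le CM(q,\partial)\qquad(q\in Q^+). \tag{S1}
$$

### A.2 Number of excursions

Collapse each distal passage at $f$ into a single step. The motions on $T$ and $T'$ become transient Markov chains on the configurations of $B_d$. They differ only in the rows $(f,q)$ with $q\in Q^+$, which are given by $M$ and $M'$ respectively. We replace these rows one at a time.

Let $P$ be the current transition matrix and $z$ the row being replaced. Let $G_0(w,w')$ be the expected number of visits to $w'$, starting from $w$, strictly before hitting $z$. Let $\chi(w)$ be the probability of never hitting $z$. Neither quantity depends on row $z$. The full expected number of visits is

$$
G(w,w')=G_0(w,w')+\big(1-\chi(w)\big)\,
\frac{\mathbf 1_{\{w'=z\}}+\sum_{z'}P(z,z')\,G_0(z',w')}{P(z,\partial)+\sum_{z'}P(z,z')\,\chi(z')}.
$$

By (i) and (S1), the replacement multiplies the numerator by at least $c$ and the denominator by at most $C$. After at most $m$ replacements, every entry of $G$ is still at least $c$ times its original value. Since

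$$
N_i=\mathbf 1_{\{i=q_0\}}+e^{-s}\sum_{q\in Q^-}G\big((o,q_0),(o,q)\big)\,\Sigma(q,i),
$$

and likewise for $N_i'$, we obtain $N_i'\ge cN_i$.

### A.3 Time spent during one excursion

Work on $T'$. Extend $M'$ to $q\in Q^-$ and $q'\in Q^+$ as the probability that the cargo, started from $(f,q)$, first reaches $\{f\}\times Q^+$ at $(f,q')$ before the excursion ends. Let $M'(q,\partial)$ be the probability that the excursion ends first. These proximal passages never visit $y$.

Every route in $B^\circ$ is a route in $B_d$, so $\rho(B^\circ)\subseteq\rho(B_d)$. Maximality forces equality. Hence each positive new entry $M'(q,q')$ is realized by a route of at most $m|B^\circ|$ steps and is at least $c$.

Together with (i), this shows that $M'$ is a Markov chain on $Q\cup\{\partial\}$ in which every possible transition within $Q$ occurs, without a visit to $y$, with probability at least $c$.

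For a cargo started from $(f,q)$, let $w(q)$ be the expected time spent in $V_r$ during the rest of the excursion. Let $b(q)$ be the probability that the excursion ends without a visit to $y$. We claim that

$$
w(q)\,b(q)\ge c. \tag{S2}
$$

Let $R\subseteq Q$ be the set of states accessible from $q$ under $M'$, including $q$. Each of them is reached within $m$ passages, without visiting $y$, with probability at least $c$.

If $R$ contains an unsafe state, then $w(q)\ge c/s$ by (ii). Immediate death gives $b(q)\ge s/2$, and (S2) follows.

Otherwise, let $q^*$ maximize $M'(\cdot,\partial)$ on $R$, and call the maximum $\Delta$. The chain $M'$ has expected lifetime at least $1/\Delta$, and each of its states corresponds to a distinct visit to $f$. So $w(q)\ge1/\Delta$. If $q^*\in Q^-$, the excursion ends from $q^*$ without visiting $y$ with probability at least $\Delta$. If $q^*\in Q^+$, immediate death has probability at least $s/2\ge c\Delta$, by (iii). In both cases $b(q)\ge c\Delta$, which proves (S2).

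Let $\nu(q)$ be the probability that an excursion of type $i$ first visits $f$ in state $q$. The motions on $T$ and $T'$ agree until $y$ is visited. Therefore

$$
\sum_q\nu(q)=u_i(d),\qquad \sum_q\nu(q)w(q)=g_i,\qquad \sum_q\nu(q)b(q)=u_i(d)-u_i(d+k).
$$

By (S2) and the Cauchy–Schwarz inequality,

$$
u_i(d)\,u_i(d+k)\le u_i(d)^2\le Cg_i\,\big(u_i(d)-u_i(d+k)\big),
$$

which is (5). ∎

## B Transfer to trees with a prescribed number of tips

We prove (8) using three published results, specialized to our Galton–Watson law.

1. The total size of $z$ independent trees equals $j\ge1$ with probability $(z/j)\Pr(X_j=-z)$, where $X$ is simple random walk on $\mathbb Z$ started at $0$ (Dwass 1969). This is at most $Czj^{-3/2}$. In particular, $\mathbb P(|T|=2n-1)\asymp n^{-3/2}$.
2. For all $n,h\ge1$, $\mathbb P_n(\operatorname{ht}\ge h)\le Ce^{-ch^2/n}$ (Addario-Berry et al. 2013).
3. For all $n,d\ge1$, $\mathbb E_nZ_d\le Cd$ (Janson 2006). Hence $Y=\sum_{d<L}Z_d$ satisfies $\mathbb E_nY\le CL^2$.

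Let $\Psi(T)\in[0,1]$ depend only on the segments of order at most $L$. Given these segments, $|T|-Y$ is the total size of $Z_L$ independent trees. If $Y<n$, the first result shows that $|T|=2n-1$ has conditional probability at most $CZ_Ln^{-3/2}$. The third result gives $\mathbb P_n(Y\ge n)\le CL^2/n$. Using (3) for the final equality,

$$
\mathbb E_n\Psi\le C\,\mathbb E[Z_L\Psi]+\frac{CL^2}n=C\,\mathbb E\Psi(B_L)+\frac{CL^2}n. \tag{S3}
$$

The function $F(T)=E_Te^{-s\tau_L}$ is of this kind. It is the probability that the mortal cargo reaches order $L$. Put $d=\lfloor L/2\rfloor$, and let $\Phi$ be the smaller of $1$ and the bound on $\Phi_d$ in Proposition 1. To reach order $L$, the cargo must visit a segment of order $d$ that has a descendant of order $L$. Therefore

$$
F(T)\le\sum_{x\in T,\ |x|=d}\phi(T^x)\,\mathbf 1\{\operatorname{ht}(T_x)\ge L/2\}. \tag{S4}
$$

By (2) and (3), $\mathbb EF\le4\Phi/L$. Since $F^2\le F$, the Cauchy–Schwarz inequality gives $\mathbb E[Z_LF]\le\sqrt{8\Phi}$. So (S3) yields

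$$
\mathbb E_nF\le C\sqrt\Phi+CL^2/n. \tag{S5}
$$

For a second estimate, apply (3) to (S4) on the event $|T|=2n-1$. Given $B_d$, this event fixes $|S|$. The first two cited results give

$$
\sup_j\mathbb P\big(|S|=j,\ \operatorname{ht}(S)\ge L/2\big)\le C\sup_jj^{-3/2}e^{-cL^2/j}\le CL^{-3}.
$$

Dividing by $\mathbb P(|T|=2n-1)$, we obtain

$$
\mathbb E_nF\le C\Phi\,(n/L^2)^{3/2}. \tag{S6}
$$

Use (S6) when $n/L^2\le\Phi^{-2/5}$ and (S5) otherwise. In both cases $\mathbb E_nF\le C\Phi^{2/5}$, which proves (8). ∎

## C Symmetric persistence

We prove Theorem 2. In this section, constants may depend on $\theta$.

Here $\pi=E_Te^{-s\tau_L}$. Conditionally on delivery, $e^{s\tau_L}$ has mean at most $1/\pi$. Jensen's inequality gives

$$
\gamma\le s^{-1}\log(1/\pi). \tag{S7}
$$

It therefore suffices to bound $\pi$ from below. We first do so on $B_L$.

The node faced by the cargo performs a simple random walk with holding probability $1-\theta$. Let $\psi(z)$ be the probability that the mortal walk from node $z$ reaches the marked tip. At every other node,

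$$
\sum_{z'\sim z}\big(\psi(z')-\psi(z)\big)=\sigma\deg(z)\,\psi(z),\qquad \sigma=\frac{e^s-1}{\theta}\le Cs. \tag{S8}
$$

For a side tree $S$ whose root segment runs from $z$ to $z'$, put $\Theta(S)=1-\psi(z')/\psi(z)$. Equation (S8) gives $\Theta=D/(1+D)$, where

$$
D(S)=\begin{cases}\sigma, & S\text{ is a single segment},\\ 3\sigma+\Theta(S_0)+\Theta(S_1), & S\text{ has daughter subtrees }S_0,S_1.\end{cases}
$$

Thus $\mathbb ED=2\sigma+\mathbb E\Theta$. Since $\Theta^2\le D-\Theta$, we have $\mathbb E\Theta^2\le2\sigma$. Induction also gives $\Theta(S)\le3\sigma|S|$.

Split according to whether $\operatorname{ht}(S)<h$, with $h=\lceil s^{-1/3}\rceil$. By (2) and the Cauchy–Schwarz inequality,

$$
\mathbb E\Theta\le3\sigma h+\sqrt{4\sigma/h}\le Cs^{2/3}.
$$

Let $z_0,\dots,z_{L+1}$ be the nodes from the soma to the marked tip, and write $\psi(z_{j+1})=(1+\eta_j)\psi(z_j)$. Equation (S8) gives

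$$
\eta_0=\sigma,\qquad \eta_j=3\sigma+\Theta_j+\frac{\eta_{j-1}}{1+\eta_{j-1}}\quad(1\le j\le L),
$$

where $\Theta_j$ belongs to the side tree at $z_j$.

Put $b=3\sigma+\mathbb E\Theta\le Cs^{2/3}$ and $\eta^*=b+\sqrt b$. Then $b+\eta^*/(1+\eta^*)\le\eta^*$. The function $t/(1+t)$ is increasing and concave, so induction gives $\mathbb E\eta_j\le\eta^*\le Cs^{1/3}$. Since $\pi\ge\psi(z_0)$ and $\psi(z_{L+1})=1$,

$$
\mathbb E\log\frac1{\pi(B_L)}\le\sum_{j=0}^L\mathbb E\eta_j\le CLs^{1/3}=Ca .
$$

Apply (S3) to the indicator of $\{\pi<e^{-Ka}\}$ and use Markov's inequality:

$$
\mathbb P_n\big(\pi<e^{-Ka}\big)\le C/K+C\delta^2 .
$$

This is at most $\varepsilon$ for large $K$ and small $\delta$. On the complementary event, (S7) gives $\gamma\le Ka/s=KL^3/a^2$. ∎
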